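# Network Localization and Quadratic Measurements: An Exact Local Optimality Condition for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares problems in which each measurement approximates the norm of an affine function of the unknown. The leading examples are Sensor Network Localization and Multi-Dimensional Scaling. For these, Gur and Sabach gave a necessary condition for local optimality that each sensor can check. We extend it to a finite hierarchy of distributed conditions on stationary points. On every network and in every dimension, the hierarchy is necessary for all positive measurements, and it is also sufficient outside an algebraic hypersurface of measurements. No rigidity is assumed, so minima need not be isolated, even up to rigid motions.

Sufficiency follows from a general theorem. If a polynomial map of degree at most two is composed with a smooth loss whose mixed derivative is invertible, then the result is a Morse–Bott function for almost all data. This fails in degree three. We deduce that, for almost all positive measurements and starting points, a plain gradient iteration converges linearly to a local minimum. In dimension at least two, we also replace the degree in the Gur–Sabach condition by an effective conductance, which is best possible for every edge of every connected anchor-free network.

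**Keywords:** sensor network localization; multi-dimensional scaling; optimality condition; strict saddle; Morse–Bott function

## 1 Introduction

This paper concerns the local minimum points of the non-convex and non-smooth problem

$$\min_{x\in\mathbb R^q}\ \mathcal H(x)\equiv\sum_{l=1}^N\big(\|A_lx+b_l\|-d_l\big)^2. \tag{1}$$

Throughout, the matrices $A_l\neq0$ and the vectors $b_l$ are fixed and arbitrary, and the measurements $d_l$ are positive.

Our main special case is a network of $K$ sensors at unknown locations $x_1,\dots,x_K\in\mathbb R^n$. The network may also contain anchors, which are nodes with fixed locations. If $\mathcal E$ is the set of measured pairs, then (1) becomes

$$\min_{x\in\mathbb R^{nK}}\ \mathcal F(x)\equiv\sum_{(i,j)\in\mathcal E}\big(\|x_i-x_j\|-d_{ij}\big)^2. \tag{2}$$

Each pair contains at least one sensor, and each sensor $i$ has a non-empty set $\mathcal E_i$ of neighbors.

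A *stationary point* is a differentiable point with zero gradient. Gur and Sabach [13] showed how to escape the non-differentiable points of $\mathcal F$. Their main result on stationary points [13, Theorem 4] is that every local minimum point satisfies

$$\frac{d_{ij}}{\|x_i-x_j\|}\le|\mathcal E_i|,\qquad (i,j)\in\mathcal E. \tag{3}$$

The proof uses a direction orthogonal to an edge, so it requires $n\ge2$.

Two gaps separate (3) from a characterization of local minima. First, a stationary point can satisfy (3) and have an indefinite Hessian. Second, as noted in [13], even a positive semi-definite Hessian is inconclusive. The second gap is the harder one. Noise does not make the Hessian non-singular, even modulo rigid motions, because a network may bend without changing any measured length. We close both gaps for almost all measurements. Our contributions are as follows.

1. In Section 3, we prove that for almost all data, fitting an arbitrary polynomial map of degree at most two gives a Morse–Bott function (Theorem 1). The loss may be any smooth function with invertible mixed derivative. For every instance of (1) and all $d$ outside an algebraic hypersurface, the local minimum points are then exactly the stationary points with positive semi-definite Hessian (Theorem 2).

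2. In Section 4, we show that no escape procedure is needed. For almost all $d$ and almost all starting points, a gradient iteration converges linearly to a local minimum point of (1) (Theorem 3). On networks, this iteration is fully distributed.

3. In Section 5, we first sharpen (3) for $n\ge2$ and all $d$. The new constant is optimal for every edge of every connected anchor-free network (Proposition 1). We then prove the main result, a hierarchy of $nK$ distributed conditions whose first level already implies (3) when $n\ge2$. The hierarchy is always necessary for local optimality, and it is sufficient outside the same hypersurface (Theorem 4).

## 2 Motivating Applications and Earlier Work

In Multi-Dimensional Scaling, the $d_{ij}$ are dissimilarities, there are no anchors, and $\mathcal F$ is called the raw stress. In Sensor Network Localization, the $d_{ij}$ are noisy ranges and the network is usually sparse. Source localization and amplitude-based phase retrieval are further instances of (1). If the measurement vector has a probability density, then a statement for almost all $d$ holds with probability one.

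De Leeuw [7] proved that the stress is differentiable at its local minima. He also analyzed the linear convergence of majorization under a non-degeneracy assumption [8].

Recent work gives global guarantees in more special settings. For the squared-distance loss with complete and exact data, Criscitiello, McRae, Rebjock and Boumal [6] showed that second-order stationary points become global minima when the dimension is increased. Criscitiello [5] reduced the required dimension, and Yan and Zhao [21] showed that one extra dimension suffices. McRae [15] studies overparametrized amplitude losses. The strict saddle property is also known for shallow linear neural networks [22]. These results do not classify stationary points on an arbitrary noisy network in a prescribed dimension, where non-global minima can occur.

Another line of work uses genericity. The squared distance from almost any point to an embedded manifold is a Morse function [16, Theorem 6.6]. Our measurement maps, however, have varying rank and singular images. Sard's theorem handles zero-residual minima [4], but that argument does not reach the other stationary points. Drusvyatskiy, Ioffe and Lewis [9] obtain generic non-degeneracy for semi-algebraic problems after adding a linear function of $x$, which changes the model. The generic results on low-rank semi-definite programming [20] need a rank of order $\sqrt N$. To our knowledge, no earlier result covers all quadratic maps while perturbing only the data.

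Our proof of Theorem 1 builds on two existing ideas. Gortler, Healy and Thurston [12] study the linear space of configurations in equilibrium with a given stress. Waldspurger and Waters [20] combine Sard's theorem with the derivative of an equilibrium equation. We add a stratification by rank and a dimension count, which together remove all assumptions on the rank and on the measurement map.

## 3 Characterization of Local Minimum Points

Let $\mathcal U$ be the open set on which $A_lx+b_l\ne0$ for all $l$. Its complement is a null set. For $x\in\mathcal U$, define

$$r_l=\frac{d_l}{\|A_lx+b_l\|},\qquad u_l=\frac{A_lx+b_l}{\|A_lx+b_l\|},\qquad P_l=I-u_lu_l^T .$$

With $V=\sum_lA_l^TA_l$, differentiation gives

$$M(x)\equiv\tfrac12\nabla^2\mathcal H(x)=V-\sum_{l=1}^Nr_lA_l^TP_lA_l. \tag{4}$$

We first dispose of the points outside $\mathcal U$, by the argument of [7, 13].

**Lemma 1.** *A point $x\notin\mathcal U$ is neither a differentiable point nor a local minimum point of $\mathcal H$.*

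*Proof.* Let $Z=\{l:A_lx+b_l=0\}$. The directional derivatives satisfy

$$\mathcal H'(x;v)+\mathcal H'(x;-v)=-4\sum_{l\in Z}d_l\|A_lv\|.$$

This is negative for some $v$, which gives both claims. ∎

### 3.1 Regular Stationary Points

We now work in a more general setting. Let $p:\mathbb R^q\to\mathbb R^N$ be a polynomial map of degree at most two. Let $\mathcal O,\mathcal D\subseteq\mathbb R^N$ be open, and let $h(s,d)$ be a $C^\infty$ function on $\mathcal O\times\mathcal D$. We call $h$ *admissible* if the $N\times N$ matrix $B=\partial_d\nabla_sh$ is invertible everywhere. On $p^{-1}(\mathcal O)$, define

$$f_d(x)=h(p(x),d).$$

To recover $\mathcal H$ on $\mathcal U$, take $\mathcal O=\mathcal D=(0,\infty)^N$ and

$$p_l(x)=\|A_lx+b_l\|^2,\qquad h(s,d)=\sum_l(\sqrt{s_l}-d_l)^2.$$

This loss is admissible, since $B=-\operatorname{diag}(s_l^{-1/2})$.

Let $J(x)$ be the Jacobian of $p$, and let $Q_l$ be the constant Hessian of $p_l$. Put

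$$\Omega(\omega)=\sum_l\omega_lQ_l,\qquad Q(v)=(v^TQ_lv)_{l=1}^N.$$

Because $p$ has degree at most two, we have the exact identities

$$p(x+v)=p(x)+J(x)v+\tfrac12Q(v),\qquad J(x+v)^T\omega=J(x)^T\omega+\Omega(\omega)v. \tag{5}$$

At a given $x$, we write $\omega=\nabla_sh(p(x),d)$, $D=\nabla_s^2h(p(x),d)$, $J=J(x)$, $\Omega=\Omega(\omega)$ and $\mathcal K=\ker\Omega$. Then

$$\nabla f_d(x)=J^T\omega,\qquad \nabla^2f_d(x)=\Omega+J^TDJ. \tag{6}$$

We call a stationary point $x$ *regular* if

- (R1) $\ker\nabla^2f_d(x)\subseteq\ker J$;
- (R2) $Q(v)\in J\mathcal K$ for every $v\in\mathcal K$.

The next lemma shows that $f_d$ is *Morse–Bott* at a regular point. This means that the nearby stationary points form a manifold whose tangent space is the kernel of the Hessian. The growth estimates that follow from this property are standard (see [17]).

**Lemma 2.** *Let $x$ be a regular stationary point of $f=f_d$, and let*

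$$\mathcal M=\{x+v:\ v\in\mathcal K,\ p(x+v)=p(x)\}.$$

*There are $c,C>0$ such that the following hold for all $z$ near $x$.*

*(i) The set $\mathcal M$ consists of stationary points with value $f(x)$. Near $x$, it is a smooth manifold, and its tangent space at $x$ is $\ker\nabla^2f(x)$.*

*(ii) $\|\nabla f(z)\|\ge c\operatorname{dist}(z,\mathcal M)$ and $|f(z)-f(x)|\le C\|\nabla f(z)\|^2$.*

*(iii) If $\nabla^2f(x)\succeq0$, then $f(z)\ge f(x)+c\operatorname{dist}(z,\mathcal M)^2$.*

*Proof.* (i). A point $x+v\in\mathcal M$ has the same image under $p$ as $x$, hence the same value and the same $\omega$. By (5), its gradient is $J^T\omega+\Omega v=0$.

By (R2), the map $v\mapsto Jv+\frac12Q(v)$ sends $\mathcal K$ into $J\mathcal K$. As a map between these two spaces, it has a surjective derivative at $0$. Its zero set $\mathcal M-x$ is therefore a manifold near $0$, with tangent space $\mathcal K\cap\ker J$. By (6) and (R1), this space equals $\ker\nabla^2f(x)$.

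(ii) and (iii). By the inverse function theorem, each $z$ near $x$ can be written as $y+w$, with $y\in\mathcal M$ and $w\perp\ker\nabla^2f(x)$, where $(y,w)\to(x,0)$ as $z\to x$. Expanding at $y$ and using (i) gives, as $z\to x$,

$$\nabla f(z)=\nabla^2f(x)w+o(\|w\|),\qquad f(z)-f(x)=\tfrac12w^T\nabla^2f(x)w+o(\|w\|^2).$$

The Hessian is invertible on the orthogonal complement of its kernel, and in case (iii) it is positive definite there. Since $\operatorname{dist}(z,\mathcal M)\le\|w\|$, the estimates follow. ∎

### 3.2 Regularity for Almost All Data

We need two facts from linear algebra.

**Lemma 3.** *(i) For any symmetric $\Omega\in\mathbb R^{q\times q}$ and any $J\in\mathbb R^{N\times q}$, the space*

$$\Lambda=\{(J\xi,\eta):\ \Omega\xi+J^T\eta=0\}\subseteq\mathbb R^N\times\mathbb R^N$$

*has dimension at most $N$.*

*(ii) If $\tau\mapsto\Omega_\tau$ is a smooth curve of symmetric matrices of constant rank, then $v^T\dot\Omega_0v=0$ for all $v\in\ker\Omega_0$.*

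*Proof.* (i). Any two elements of $\Lambda$ satisfy

$$\langle J\xi,\eta'\rangle=-\xi^T\Omega\xi'=\langle J\xi',\eta\rangle.$$

Thus the invertible map $(\zeta,\eta)\mapsto(\eta,-\zeta)$ sends $\Lambda$ into $\Lambda^\perp$. Hence $\dim\Lambda\le2N-\dim\Lambda$.

(ii). Write $\Omega_\tau$ in blocks with respect to $\ker\Omega_0\oplus\operatorname{im}\Omega_0$. For small $\tau$, the block $\Omega^{22}_\tau$ is invertible and accounts for the whole rank. Its Schur complement therefore vanishes, so

$$\Omega_\tau^{11}=\Omega_\tau^{12}(\Omega_\tau^{22})^{-1}\Omega_\tau^{21}=O(\tau^2).\qquad∎$$

We can now prove the main result of this section.

**Theorem 1.** *Let $p$ be a polynomial map of degree at most two, and let $h$ be admissible. For almost every $d\in\mathcal D$, all stationary points of $f_d$ are regular. In particular, $f_d$ is Morse–Bott, and each stationary point either is a local minimum point or has a negative Hessian eigenvalue.*

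*Proof.* Split the algebraic set $\{(x,\omega):J(x)^T\omega=0\}$ according to the rank of $\Omega(\omega)$. Every semi-algebraic set is a finite disjoint union of $C^\infty$ submanifolds [2, Proposition 2.9.10]. We thus obtain a finite partition into submanifolds $\mathcal S$, on each of which $\Omega(\omega)$ has constant rank.

For each $\mathcal S$, let

$$\widehat{\mathcal S}=\{(x,\omega,d)\in\mathcal S\times\mathcal D:\ p(x)\in\mathcal O,\ \nabla_sh(p(x),d)=\omega\}.$$

This is a $C^\infty$ manifold, because the derivative of its defining equation with respect to $d$ is the invertible matrix $B$. By Sard's theorem, almost every $d$ is a regular value of all the projections $\widehat{\mathcal S}\to\mathcal D$. Fix such a $d$.

Let $x$ be a stationary point of $f_d$. Then $(x,\omega,d)$ lies in some $\widehat{\mathcal S}$. Every tangent vector $(\xi,\eta,\delta)$ of $\widehat{\mathcal S}$ at this point satisfies

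$$\Omega\xi+J^T\eta=0,\qquad \eta-DJ\xi=B\delta, \tag{7}$$

$$\langle\eta,Q(v)\rangle=v^T\Omega(\eta)v=0\quad\text{for all }v\in\mathcal K. \tag{8}$$

Here (7) comes from differentiating the two defining equations, and (8) comes from Lemma 3(ii).

Let $\Lambda'$ be the space of pairs $(J\xi,\eta)$ arising from tangent vectors, and let $\Phi(\zeta,\eta)=\eta-D\zeta$. By (7), $\Lambda'\subseteq\Lambda$. Since $d$ is a regular value, every $\delta\in\mathbb R^N$ occurs in some tangent vector, so $\Phi(\Lambda')=\mathbb R^N$. But $\dim\Lambda\le N$ by Lemma 3(i). We conclude that

$$\Lambda'=\Lambda\qquad\text{and}\qquad\Phi\text{ is injective on }\Lambda. \tag{9}$$

To prove (R1), let $\nabla^2f_d(x)v=0$. By (6), the pair $(Jv,DJv)$ lies in $\Lambda$. Its image under $\Phi$ is zero, so (9) gives $Jv=0$.

To prove (R2), let $\eta\perp J\mathcal K$. Then $J^T\eta\in\mathcal K^\perp=\operatorname{im}\Omega$, so $(J\xi,\eta)\in\Lambda$ for some $\xi$. By (9), $\eta$ is the second component of a tangent vector. Now (8) gives $\eta\perp Q(v)$ for all $v\in\mathcal K$. As $\eta$ was arbitrary, $Q(v)\in J\mathcal K$.

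The remaining assertions follow from Lemma 2. ∎

**Theorem 2.** *Fix the $A_l$ and $b_l$ in (1). There is a set $\mathcal N\subset(0,\infty)^N$, contained in the zero set of a non-zero polynomial, with the following property. For every positive $d\notin\mathcal N$, a point $x$ is a local minimum point of $\mathcal H$ if and only if it is stationary and*

$$\sum_{l=1}^Nr_lA_l^TP_lA_l\preceq\sum_{l=1}^NA_l^TA_l. \tag{10}$$

*Proof.* Let $\mathcal N$ be the set of positive $d$ for which some stationary point is not regular. It is semi-algebraic by the Tarski–Seidenberg theorem, and null by Theorem 1. Hence it has dimension less than $N$, and so does its Zariski closure [2, Section 2.8]. By (4), inequality (10) says that $\nabla^2\mathcal H(x)\succeq0$. Necessity follows from Lemma 1 and the second-order necessary condition. Sufficiency follows from Lemma 2(iii). ∎

*Remark 1.* (i) One need not know $\mathcal N$ to use the test. Conditions (R1) and (R2) can be checked at a given point by linear algebra, and Lemma 2 holds for all data.

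(ii) With $h(s,d)=\|s-d\|^2$, Theorem 1 covers the squared-distance loss on any network and intensity-based phase retrieval. It also covers factorized matrix completion and sensing, with any measurement pattern and any rank.

(iii) The degree restriction is sharp. For every $d\ne0$, the function $(x^3-d)^2$ has zero first and second derivatives at $0$, which is not a local minimum point.

**Illustration of an exceptional measurement vector.** Consider one sensor in the plane and anchors at $(4,-3)$, $(-4,-3)$ and $(0,43)$. Take $d=(375/32,\,375/32,\,817/16)$. At the origin, the ratios are $r=(75/32,\,75/32,\,19/16)$, the gradient vanishes, and $M=\operatorname{diag}(1/8,0)$. Thus (3) and (10) both hold. However,

$$\mathcal F(0,\tau)=\mathcal F(0,0)+\tfrac9{25}\tau^3+O(\tau^4).$$

The exceptional set in Theorem 2 therefore cannot be dropped.

## 4 Avoiding All Saddle Points

The escape procedure of [13] moves away from non-differentiable points, but it does not exclude convergence to a differentiable saddle. We show that a random start deals with both.

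> **Procedure 1** (Gradient iteration)
>
> 1. Fix a symmetric matrix $W\succ V$ and a starting point $x^0$.
> 2. For $k=0,1,\dots$, set $x^{k+1}=x^k-\frac12W^{-1}\nabla\mathcal H(x^k)$.

For a network, $V\preceq2\operatorname{diag}(|\mathcal E_i|)\otimes I_n$, so we may take $W=3\operatorname{diag}(|\mathcal E_i|)\otimes I_n$. Each sensor then uses only the positions of its neighbors:

$$x_i^{k+1}=x_i^k-\frac1{3|\mathcal E_i|}\sum_{j\in\mathcal E_i}\Big(1-\frac{d_{ij}}{\|x_i^k-x_j^k\|}\Big)(x_i^k-x_j^k).$$

We use two published results.

- *Łojasiewicz inequality* [3, Theorem 3.1]. Let $f$ be continuous and semi-algebraic, and let $0$ belong to its limiting sub-differential at $\bar x$. There are $c>0$ and $\theta\in[0,1)$ such that $\|\nabla f(z)\|\ge c|f(z)-f(\bar x)|^\theta$ at all differentiable points $z$ near $\bar x$ with $f(z)\ne f(\bar x)$.
- *Center-stable manifold theorem* [19, Theorem III.7]. Let $\bar x$ be a fixed point of a smooth local diffeomorphism whose derivative at $\bar x$ has an eigenvalue of modulus greater than one. Then $\bar x$ has a neighborhood in which only a null set of points remain for all forward iterations.

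Steps 2 and 4 below follow [1] and [14], respectively. Step 3 handles the non-differentiable points by a volume argument.

**Theorem 3.** *Fix the $A_l$, the $b_l$ and $W\succ V$.*

*(i) Suppose that every $A_l$ has rank at least two. For every positive $d$ and almost every $x^0$, Procedure 1 is well defined and converges to a stationary point satisfying (10).*

*(ii) Without any rank assumption, for almost every positive $d$ and almost every $x^0$, Procedure 1 is well defined and converges R-linearly to a local minimum point of $\mathcal H$.*

*Proof.* After the change of variables $x\mapsto W^{1/2}x$, we may assume that $W=I$ and $I-V\succeq\mu I$ with $\mu>0$.

*Step 1: the iteration is well defined.* The function $\Psi(x)=\frac12\|x\|^2-\frac12\mathcal H(x)$ is the sum of $\frac12x^T(I-V)x$, an affine function, and $\sum_ld_l\|A_lx+b_l\|$. It is therefore $\mu$-strongly convex. The iteration map on $\mathcal U$ is $G=\nabla\Psi$, and

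$$\|G(x)-G(y)\|\ge\mu\|x-y\|,\qquad G'(x)=I-V+\sum_lr_lA_l^TP_lA_l\succeq\mu I. \tag{11}$$

Thus $G$ is injective with a Lipschitz inverse, so preimages of null sets are null. In particular, almost every orbit stays in $\mathcal U$ forever.

*Step 2: every such orbit converges.* The gradient inequality for the convex function $\Psi$ gives

$$\mathcal H(x^k)-\mathcal H(x^{k+1})\ge\|x^{k+1}-x^k\|^2=\tfrac14\|\nabla\mathcal H(x^k)\|^2. \tag{12}$$

Hence $\nabla\mathcal H(x^k)\to0$. The orbit lies in $x^0+\operatorname{im}V$, on which $\mathcal H$ is coercive. It therefore has a cluster point $\bar x$, and $0$ is a limiting sub-gradient there.

Put $\delta_k=\mathcal H(x^k)-\mathcal H(\bar x)$, which decreases to $0$. If some $\delta_k$ is zero, the orbit is eventually constant. Otherwise, concavity, (12) and the Łojasiewicz inequality give

$$\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\ge(1-\theta)\delta_k^{-\theta}\|x^{k+1}-x^k\|^2\ge\tfrac c2(1-\theta)\|x^{k+1}-x^k\|$$

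whenever $x^k$ is near $\bar x$. Sum this from an index at which both $\|x^k-\bar x\|$ and $\delta_k$ are small. By induction, the orbit stays near $\bar x$ and has finite length. Thus $x^k\to\bar x$.

*Step 3: terms of rank at least two do not vanish in the limit.* Suppose that $A_l$ has second singular value $\beta_l>0$. The matrix $P_lA_l$ differs from $A_l$ by a matrix of rank at most one, so $\|P_lA_l\|\ge\beta_l$. By (11),

$$\det G'(x)\ge\mu^{q-1}\beta_l^2\,\frac{d_l}{\|A_lx+b_l\|}.$$

Hence $\det G'\ge2$ on the set $\{x\in\mathcal U:\|A_lx+b_l\|<\epsilon\}$ for some $\epsilon>0$.

For an integer $R$, let $Y_R$ be the Borel set of points whose whole orbit stays in this set and in the ball of radius $R$. Then $G(Y_R)\subseteq Y_R$. Since $G$ is injective,

$$\operatorname{vol}(Y_R)\ge\operatorname{vol}(G(Y_R))\ge2\operatorname{vol}(Y_R).$$

This volume is finite, so it is zero. Any orbit with $A_l\bar x+b_l=0$ eventually enters some $Y_R$. By Step 1, such orbits start in a null set.

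*Step 4: the limit has no negative curvature.* At a stationary point violating (10), the derivative $G'=I-M$ has an eigenvalue greater than one. Cover all such points by countably many neighborhoods from the center-stable manifold theorem. An orbit converging to one of these points eventually enters one of countably many null sets, so it starts in a null set. This proves (i).

*Step 5: minimality and rate.* Appendix A shows that, for almost all $d$ and $x^0$, the limit lies in $\mathcal U$ even if some $A_l$ have rank one. By Step 4, we may assume that it satisfies (10). For $d\notin\mathcal N$, it is then a regular local minimum point. Lemma 2(ii) and (12) give $\delta_k-\delta_{k+1}\ge\delta_k/(4C)$ for large $k$. Thus $\delta_k$ decays geometrically. Since $\|x^{k+1}-x^k\|\le\sqrt{\delta_k}$, so does $\|x^k-\bar x\|$. ∎

## 5 Classifying Stationary Points in a Network

We return to Problem (2). Let $e_i$ be the $i$-th unit vector of $\mathbb R^K$. For an edge $(i,j)$, put $a_{ij}=e_i-e_j$, omitting the term that belongs to an anchor. Let $L=\sum_{(i,j)\in\mathcal E}a_{ij}a_{ij}^T$. Now $r_{ij}=d_{ij}/\|x_i-x_j\|$, the matrix $P_{ij}$ projects onto $(x_i-x_j)^\perp$, and (4) reads

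$$M=\sum_{(i,j)\in\mathcal E}a_{ij}a_{ij}^T\otimes(I_n-r_{ij}P_{ij}). \tag{13}$$

### 5.1 Sharp Bounds on the Ratios

The *effective conductance* of an edge is

$$c_{ij}=\min\{\phi^TL\phi:\ a_{ij}^T\phi=1\}.$$

Testing with $\pm e_i$ shows that $c_{ij}\le|\mathcal E_i|$ for a sensor $i$. Without anchors, $c_{ij}=K/2$ in a complete network, whereas the degree is $K-1$. Also without anchors, a bridge has $c_{ij}=1$, whatever the degrees of its ends.

**Proposition 1.** *Let $n\ge2$ and let the measurements be positive. Every local minimum point of $\mathcal F$ satisfies*

$$r_{ij}\le c_{ij}\ \text{ for each edge},\qquad \sum_{j\in\mathcal E_i}r_{ij}\le\frac n{n-1}|\mathcal E_i|\ \text{ for each sensor}.$$

*For every edge of every connected anchor-free network, $c_{ij}$ is the smallest constant for which the first bound holds for all positive measurements.*

*Proof.* We have $M\succeq0$. For $\phi\in\mathbb R^K$ and a unit vector $w\in\mathbb R^n$, testing (13) on $\phi\otimes w$ gives

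$$\sum_{(i,j)\in\mathcal E}r_{ij}(a_{ij}^T\phi)^2\,w^TP_{ij}w\le\phi^TL\phi.$$

All terms on the left are non-negative. For the first bound, take $w\perp x_i-x_j$ and let $\phi$ attain $c_{ij}$. For the second, take $\phi=e_i$, sum over an orthonormal basis of vectors $w$, and use $\operatorname{tr}P_{ij}=n-1$. This averaging over directions is a standard device (see [6, Lemma 3.3]).

For sharpness, set $d_{ij}=1$ and set all other measurements to $\epsilon$. When $\epsilon=0$, the minimum of $\mathcal F$ subject to $\|x_i-x_j\|=\rho$ is $c_{ij}\rho^2-2\rho+1$. Every global minimizer then has $\rho=1/c_{ij}$. As $\epsilon\downarrow0$, centered global minimizers stay bounded by connectivity, and their cluster points minimize the limiting function. Hence their ratios $r_{ij}$ tend to $c_{ij}$. ∎

### 5.2 Necessary and Sufficient Condition for Local Optimality

One multiplication by $M$ takes one round of communication between neighbors, since

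$$(Mv)_i=\sum_{j\in\mathcal E_i}(I_n-r_{ij}P_{ij})(v_i-v_j),$$

with $v_j=0$ at anchors. After $2t-1$ rounds, sensor $i$ can therefore obtain the $n\times n$ diagonal blocks $(M^s)_{ii}$ for $s\le2t-1$. It can then form the block Hankel matrix

$$\Gamma_{i,t}=\big[(M^{a+b+1})_{ii}\big]_{a,b=0}^{t-1}.$$

We say that $x$ *passes level $t$* if $\Gamma_{i,t}\succeq0$ at every sensor. Each level implies the previous ones. Level one is the condition

$$\sum_{j\in\mathcal E_i}\frac{d_{ij}}{\|x_i-x_j\|}P_{ij}\preceq|\mathcal E_i|\,I_n .$$

For $n\ge2$, keeping a single term on the left recovers (3).

Moment matrices and the Chebyshev estimate used below are classical tools for Krylov methods [11, 18]. They detect negative curvature. Theorem 2 is what turns its absence into local optimality.

**Theorem 4.** *Fix any network, any anchor locations and any dimension $n\ge1$. Let $\mathcal N$ be the set in Theorem 2, and let $x$ be a stationary point of $\mathcal F$ for positive measurements $d$.*

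*(i) If $x$ is a local minimum point, then it passes every level.*

*(ii) If $d\notin\mathcal N$, then $x$ is a local minimum point if and only if it passes level $nK$.*

*(iii) Let $\Delta=\max_i|\mathcal E_i|$, and suppose that $\lambda_{\min}(M)=-\gamma\Delta<0$. Then $x$ fails level $t$ whenever*

$$\gamma\,(1+\sqrt{2\gamma})^{2t-2}>8nK.$$

*Proof.* Let $E_i=e_i\otimes I_n$. For $w=(w_0,\dots,w_{t-1})\in(\mathbb R^n)^t$, we have

$$w^T\Gamma_{i,t}w=v^TMv,\qquad\text{where } v=\sum_{a=0}^{t-1}M^aE_iw_a. \tag{14}$$

Since $M\succeq0$ at a local minimum point, this proves (i).

Now suppose that $x$ passes level $t$, and let $\pi$ be a real polynomial of degree less than $t$. Every column of $\pi(M)$ is a vector $v$ of the form in (14). Summing over the columns gives

$$\operatorname{tr}\big(M\,\pi(M)^2\big)\ge0. \tag{15}$$

For (ii), take $t=nK$. By interpolation, choose $\pi$ equal to $1$ at $\lambda_{\min}(M)$ and to $0$ at the other distinct eigenvalues. Then (15) gives $M\succeq0$, and Theorem 2 shows that $x$ is a local minimum point. The converse is (i).

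For (iii), note that $M\preceq L\otimes I_n\preceq2\Delta I$. Let $\pi(\lambda)=T_{t-1}(1-\lambda/\Delta)$, where $T_{t-1}$ is the Chebyshev polynomial. Then $|\pi|\le1$ on $[0,2\Delta]$, and $\pi(-\gamma\Delta)\ge\frac12(1+\sqrt{2\gamma})^{t-1}$. If $x$ passes level $t$, then (15) yields

$$0\le2\Delta nK-\tfrac14\gamma\Delta\,(1+\sqrt{2\gamma})^{2t-2},$$

which contradicts the assumed inequality. ∎

*Remark 2.* If level $t$ fails at sensor $i$, then (14) supplies a direction of negative curvature. It moves only sensors within $t-1$ hops of $i$, and backtracking along it lowers $\mathcal F$.

*Remark 3.* For $\gamma\le1$, item (iii) detects a saddle at level $O(\gamma^{-1/2}\log(2nK/\gamma))$. The factor $\gamma^{-1/2}$ cannot be improved, and no fixed level suffices for all networks.

To see this, place sensors at $(1,0),\dots,(K,0)$ and anchors at $(0,0)$ and $(K+1,0)$. Join consecutive nodes with measurement $1/2$. Also join sensor $i$ to anchors at $(i\pm\frac14,0)$, with measurement $(1+\epsilon)/4$. This point is stationary, and $M$ is positive definite in the horizontal variables. In the vertical variables of any $m$ consecutive sensors, its least eigenvalue is

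$$1-\cos\frac{\pi}{m+1}-2\epsilon.$$

Choose $4\epsilon=1-\cos(\pi/2t)$. The vectors in (14) involve at most $2t-1$ consecutive sensors, so level $t$ is passed. Yet for large $K$ the point is a saddle, with $\gamma$ of order $t^{-2}$.

Finally, the exactness of the second-order test gives a criterion for global optimality on flexible networks.

**Corollary 1.** *Let $d\notin\mathcal N$ be positive, and let $x$ be a local minimum point of $\mathcal F$. Every configuration $y$ reached from $x$ by a continuous motion preserving all edge lengths is also a local minimum point. If there are no anchors and some such $y$ lies in a hyperplane, then $x$ is a global minimum point.*

*Proof.* The function $\mathcal F$ is constant along the motion. The set of times at which the configuration is a local minimum point is therefore open. It is also closed, by Theorem 2 and the continuity of the gradient and Hessian on $\mathcal U$. This proves the first claim.

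The rest is the usual argument for rank-deficient points [10]. The configurations $x$ and $y$ have the same edge lengths $\ell_{ij}$ and ratios $r_{ij}$. Let $w$ be a unit normal of the hyperplane. Testing $M(y)\succeq0$ on $\phi\otimes w$ gives $\sum(1-r_{ij})(\phi_i-\phi_j)^2\ge0$ for all $\phi$. Also, $\langle\nabla\mathcal F(y),y\rangle=0$ gives $\sum(1-r_{ij})\ell_{ij}^2=0$. Expanding the squares, we obtain for every $z$

$$\mathcal F(z)-\mathcal F(x)=\sum_{(i,j)\in\mathcal E}(1-r_{ij})\|z_i-z_j\|^2+\sum_{(i,j)\in\mathcal E}r_{ij}\big(\|z_i-z_j\|-\ell_{ij}\big)^2\ge0.\qquad∎$$

## 6 Conclusion

The necessary condition of Gur and Sabach extends to a distributed hierarchy that characterizes local minima for almost all positive measurements, on every network and in every dimension. The reason is common to all quadratic measurement maps: for almost all data, each null direction of the Hessian at a stationary point is tangent to a family of equivalent stationary points. The same fact yields linear convergence to a local minimum from almost every start.

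The convergence rate we prove is not uniform in the data, and the limit need not be a global minimum. Noise-free measurements of an overdetermined network form a null set, so our almost-everywhere statements do not cover them. We leave open whether the second-order test is exact for noise-free measurements of almost every configuration.

## A Appendix

We complete Step 5 of Theorem 3, keeping the normalization $W=I$. Let $\bar x$ be the limit of an orbit, and suppose that $Z=\{l:A_l\bar x+b_l=0\}$ is non-empty. By Step 3, we may assume that $A_l$ has rank one for all $l\in Z$. For these indices, $\|A_lx+b_l\|=|\alpha_l(x)|$ for a fixed non-constant affine function $\alpha_l$.

For $\sigma\in\{\pm1\}^Z$, let $f^{Z,\sigma}$ be obtained from $\mathcal H$ by replacing the $l$-th term with $(\sigma_l\alpha_l(x)-d_l)^2$ for each $l\in Z$. There are finitely many pairs $(Z,\sigma)$. Each $f^{Z,\sigma}$ has the form of Section 3.1, with $p_l=\sigma_l\alpha_l$ and loss $(s_l-d_l)^2$, $s_l\in\mathbb R$, for $l\in Z$.

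**Lemma 4.** *For almost every positive $d$, any stationary point of $f^{Z,\sigma}$ at which some $\alpha_l$ with $l\in Z$ vanishes has a negative Hessian eigenvalue.*

*Proof.* In the proof of Theorem 1, choose the partition so that each such $\alpha_l$ is identically zero or nowhere zero on each piece. At the given point, choose a tangent vector $(\xi,\eta,\delta)$ for which $-B\delta$ is the $l$-th unit vector. By (6) and (7),

$$\nabla^2f^{Z,\sigma}\,\xi=\sigma_l\nabla\alpha_l\ne0.$$

Since $\alpha_l$ vanishes on the piece, $\langle\nabla\alpha_l,\xi\rangle=0$. Hence $\xi^T\nabla^2f^{Z,\sigma}\xi=0$. These two facts cannot both hold for a positive semi-definite matrix. ∎

Let $\sigma^k$ be the sign vector of $(\alpha_l(x^k))_{l\in Z}$. Each $f^{Z,\sigma}$ is smooth near $\bar x$, and $f^{Z,\sigma^k}$ agrees with $\mathcal H$ near $x^k$. Since $\nabla\mathcal H(x^k)\to0$, any $\sigma$ that occurs infinitely often satisfies $\nabla f^{Z,\sigma}(\bar x)=0$. Two distinct such vectors $\sigma$ and $\sigma'$ would give

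$$\sum_{l\in Z}(\sigma_l-\sigma_l')\,d_l\nabla\alpha_l=0.$$

This confines $d$ to finitely many proper subspaces, which we exclude. Thus $\sigma^k$ is eventually equal to a single $\sigma$.

The tail of the orbit is then an orbit of $x\mapsto x-\frac12\nabla f^{Z,\sigma}(x)$. The derivative of this map is

$$I-V+\sum_{l\notin Z}r_lA_l^TP_lA_l\succeq\mu I,$$

so the map is a local diffeomorphism. By Lemma 4, its derivative at the fixed point $\bar x$ has an eigenvalue greater than one. The covering argument of Step 4, applied to each of these finitely many maps, places some iterate in a fixed null set. By Step 1, $x^0$ lies in a null set. Hence, for almost all $d$ and $x^0$, the limit belongs to $\mathcal U$. ∎
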